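# Inverting random functions: Gaussian upper and lower bounds for parametric MLE, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steel and Székely bounded the number $K$ of independent trials after which maximum likelihood estimation (MLE) inverts a parametric random function with probability $1-\epsilon$. They assumed that the true distribution is separated from the wrong ones. Under the same assumption, and for $\epsilon\le 1/4$, we prove
$$\sqrt K\le z+Cs\log^{3/2}(2+z/s).$$
Here $C$ is absolute, $z$ is a quantile of a Gaussian supremum determined by the model, and $s^2$ is at most the separation-free term of their bound. If the true element has no nuisance parameter, then $\sqrt K$ is also at least $z$ minus the same error term. In that case $K\sim z^2$ whenever $z/s\to\infty$, uniformly over all models and finite alphabets, and the error term is optimal up to its logarithmic factor. With further error terms, we also treat rare outcomes and nuisance parameters of the true element. The proof rests on a Gaussian approximation, valid in every norm, for sums of bounded random vectors.

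## 1 Review of random functions and earlier bounds

We use the setting of Steel and Székely [13]. Let $A$ and $U$ be finite sets with $|A|\ge2$, and let each $a\in A$ have an arbitrary nonempty parameter set $\Theta(a)$. A *parametric random function* assigns a $U$-valued random variable $\xi_{(a,\theta)}$ to each $a\in A$ and $\theta\in\Theta(a)$. From $k$ independent trials $u_1,\dots,u_k$, MLE returns an element $b\in A$ that maximizes
$$\sup_{\theta'\in\Theta(b)}\prod_{i=1}^k\mathbb P[\xi_{(b,\theta')}=u_i].$$
None of our results depends on how ties are broken.

Fix the true pair $(a,\theta)$. Let $p$ be the distribution of $\xi_{(a,\theta)}$, let $U^+$ be its support, and let $m=\min_{u\in U^+}p(u)$. Let $Q$ be the set of *wrong distributions*, those of $\xi_{(b,\theta')}$ with $b\ne a$. Throughout we make the separation assumption of [13]:
$$d_0=\inf_{q\in Q}\sum_u|p(u)-q(u)|>0. \tag{1}$$
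Write $d_H^2(p,q)=\sum_u(\sqrt{p(u)}-\sqrt{q(u)})^2$ and $h=\inf_{q\in Q}d_H(p,q)$, so that $h\ge d_0/2$.

Fix $0<\epsilon\le1/4$. Let $K$ be the least positive integer such that, for every $k\ge K$, MLE returns $a$ with probability at least $1-\epsilon$. The letters $c,C,C_1,\dots$ denote positive absolute constants, which we do not compute.

The main theorem of [13] (Theorem 4 there) gives
$$K\le 1+\max\left\{\frac{16}{m},\frac{17(\log m)^2(1+2/m)^2}{d_0^4}\right\}\log\frac{2|U^+|}{\epsilon}. \tag{2}$$
The sequel [14] gives $K\le C|U^+|/(\epsilon d_0^4)$. Agrawal's inequality [1], recalled in (7) below, implies
$$K\le C\,\frac{|U^+|+\log(1/\epsilon)}{h^2}. \tag{3}$$
Indeed, if $q$ is at least as likely as $p$, then $d_H^2(p,q)\le4d_{KL}(\hat p,p)$, where $\hat p$ is the empirical distribution and $d_{KL}$ is the Kullback–Leibler distance.

These bounds depend on $Q$ only through its distance from $p$. Bounds that use the shape of $Q$ follow from bracketing entropy [17]. The order of the sample size is also known for certain phylogenetic models [11] and weak-signal models [2]. Exact constants are classical in limits with a fixed model, through Gaussian approximation [3] or large deviations [5].

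The purpose of this paper is to bound $K$ from both sides, with the same leading term, for an arbitrary set $Q$. In Section 2 we define a Gaussian quantile $z$ and a scale $s$, neither depending on $k$, with
$$s^2\le m^{-1}\log(|U^+|/\epsilon).$$
Theorem 2 bounds $\sqrt K-z$ from above by $Cs\log^{3/2}(2+z/s)$, and bounds $|\sqrt K-z|$ by the same quantity when $\Theta(a)=\{\theta\}$. Thus the second term of (2) is replaced by $z^2$, and the first survives only as an upper bound on the scale of the error. When $z/s\to\infty$, no bound that depends only on $p$, $Q$ and $\epsilon$ can have a smaller leading term. No smoothness, convexity or entropy condition is imposed on $Q$.

Theorem 3 extends the result to rare outcomes and to arbitrary $\Theta(a)$, with larger error terms. It contains (3) as an extreme case. Section 5 gives two applications.

## 2 Distances, likelihood ratios and a Gaussian supremum

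Put $D(x\|y)=x\log(x/y)-x+y$ and $\psi(x)=e^x-1-x$. We use the elementary inequalities
$$D(x\|y)\ge(\sqrt x-\sqrt y)^2, \tag{4}$$
$$(x-y)v\le D(x\|y)+y\psi(v)\qquad(v\in\mathbb R). \tag{5}$$
We also use two concentration inequalities. The first is the matrix Chernoff inequality [16, Theorem 1.1]. Let $\Sigma$ be a sum of independent positive semidefinite $\nu\times\nu$ matrices, each of norm at most $L$, with $\mathbb E\Sigma=yI$. Then
$$\mathbb P[\lambda_{\max}(\Sigma)\ge x]\le\nu e^{-D(x\|y)/L}\quad(x\ge y),\qquad \mathbb P[\lambda_{\min}(\Sigma)\le x]\le\nu e^{-D(x\|y)/L}\quad(0\le x\le y). \tag{6}$$
The second is [1, Theorem I.3]: for $k$ trials on an alphabet of size $j$,
$$\mathbb E\exp\big(k\,d_{KL}(\hat p,p)/2\big)\le2^{j-1}. \tag{7}$$

For a function $f$ on $U^+$, write $\mathbb E_pf=\sum_up(u)f(u)$. We associate the following quantities with a nonempty, uniformly bounded family $F$ of such functions.

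* Let $(G_f)_{f\in F}$ be a centered Gaussian process with covariances $\operatorname{Cov}_p(f,f')$, realized by linear functions of one Gaussian vector. Set $Z=\max\{0,\sup_fG_f\}$ and $\sigma^2=\sup_f\operatorname{Var}_pf$.
* Let $z_x=\min\{y:\mathbb P[Z\le y]\ge1-x\}$, and let $z=z_\epsilon$.
* Let $V$ be the linear span of $F$ and the constants. Set
$$r=\dim V,\qquad \kappa=\max\{f(u)^2:f\in V,\ \mathbb E_pf^2=1,\ u\in U^+\},\qquad s=\sqrt{\kappa\log(r/\epsilon)}.$$

Clearly $r\le|U^+|$, $1\le\kappa\le1/m$ and $s\ge1$. The empirical counterpart of $Z$ is
$$Z_k(F)=\max\Big\{0,\ \sup_{f\in F}\frac1{\sqrt k}\sum_{i=1}^k\big(f(u_i)-\mathbb E_pf\big)\Big\}.$$
Our error terms have the form
$$\Psi(z,s)=s\log^{3/2}(2+z/s)\ \ge\ s/2.$$

We need some standard facts about $Z$; see [10]. Let $\Phi$ be the standard normal distribution function, and put $y_x=\Phi^{-1}(1-x)$. Since $Z\ge G_f$ for each $f$,
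$$z\ge\sigma y_\epsilon\ge c\sigma\sqrt{\log(1/\epsilon)}. \tag{8}$$
Also, $Z$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Write $\|\cdot\|_t$ for the $L^t$ norm of a random variable. Concentration about the median and (8) give
$$\|Z\|_t\le z_{1/2}+C\sigma\sqrt t\le Cz\sqrt{t/\log(1/\epsilon)}\qquad\big(t\ge\log(1/\epsilon)\big). \tag{9}$$
Gaussian isoperimetry gives $|z_x-z_{x'}|\le\sigma|y_x-y_{x'}|$. Since $|dy_x/dx|\le C/x$ for $x\le1/2$, it follows that
$$|z_{\epsilon\pm\delta}-z|\le Cz\delta/\epsilon\qquad(0<\delta\le\epsilon/2). \tag{10}$$

We now define the family that governs MLE. Fix $S\subseteq U^+$; in Theorem 2 it will be empty. For $q\in Q$ set
$$\ell_q(u)=\begin{cases}\log\big(q(u)/p(u)\big),&u\in U^+\setminus S,\\ \max\{\log\big(q(u)/p(u)\big),-2\},&u\in S.\end{cases}$$
Truncation from below is a device of Wong and Shen [17]. If $\ell_q$ is finite, put
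$$D_q=-\mathbb E_p\ell_q,\qquad f_q=\ell_q/D_q.$$
Otherwise put $f_q=-\mathbf 1_{O_q}/p(O_q)$, where $O_q=\{u:\ell_q(u)=-\infty\}$. In both cases $\mathbb E_pf_q=-1$. Let $F_S=\{f_q:q\in Q\}$. In particular, for $S=\emptyset$ and finite $\ell_q$,
$$f_q=\frac{\log(q/p)}{d_{KL}(p,q)}.$$
Finally, let $L_q=\prod_iq(u_i)/p(u_i)$.

**Lemma 1** *If $\ell_q$ is finite, then $D_q\ge d_H^2(p,q)$ and $\mathbb E_p\psi(\ell_q)\le2D_q$. The family $F_S$ is uniformly bounded. Moreover, with $Z_k=Z_k(F_S)$:*

*(i) If $Z_k<\sqrt k$, then MLE returns $a$.*

*(ii) If $q\ge e^{-2}p$ on $S$ for all $q\in Q$, and $Z_k>\sqrt k$, then $\sup_{q\in Q}\log L_q\ge h^2\sqrt k\,(Z_k-\sqrt k)$.*

**Proof.** For finite $\ell_q$ we have
$$D_q=q(U\setminus U^+)+\sum_{u\in U^+}\big(q(u)-p(u)-p(u)\ell_q(u)\big).$$
Where no truncation occurs, the summand equals $D(p(u)\|q(u))=p(u)\psi(\ell_q(u))$. Elsewhere it equals $p(u)+q(u)$. The two inequalities now follow from (4) and $\psi(-2)<2$.

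Since $|x|\le1+\psi(x)$, we obtain $|f_q(u)|\le h^{-2}+2/p(u)$. This bound also holds when $\ell_q$ is not finite.

In case (i), every $q$ satisfies $\sum_if_q(u_i)\le-\sqrt k(\sqrt k-Z_k)<0$. If $\ell_q$ is finite, then $\log L_q\le-h^2\sqrt k(\sqrt k-Z_k)$. If not, some $u_i$ lies in $O_q$, so $L_q=0$. Hence $\sup_qL_q<1$, and MLE returns $a$.

In case (ii), $\sup_q\sum_if_q(u_i)=\sqrt k(Z_k-\sqrt k)>0$. A positive sum can occur only when $\ell_q$ is finite, and then $\log L_q=D_q\sum_if_q(u_i)$. ∎

## 3 Gaussian approximation in every norm

By Lemma 1, our task is to compare $Z_k$ with $Z$ without knowing the shape of $F$. Approximations such as [4] depend on the entropy of $F$. Instead, we bound the error by a small multiple of the size of $Z$ itself.

A *gauge* is a function $N:\mathbb R^\nu\to[0,\infty)$ that is subadditive and positively homogeneous. It need not be symmetric.

**Theorem 1** *Let $Y_1,\dots,Y_k$ be independent copies of a random vector $Y\in\mathbb R^\nu$ with finitely many values, such that $\mathbb EY=0$, $\mathbb EYY^{\mathsf T}=I$ and $|Y|^2\le\kappa$. Assume that*
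$$t\ge1,\qquad 0<\eta\le\tfrac12,\qquad k\eta^2\ge\kappa(t+\log\nu).$$
*Then $X=k^{-1/2}\sum_iY_i$ can be coupled with a standard Gaussian vector $G$ so that, for every gauge $N$,*
$$\mathbb P\Big[N(X-G)>C\eta\sqrt{\log(1/\eta)}\;\|N(G)\|_t\Big]\le2e^{-t}.$$

Eldan, Mikulincer and Zhai [7] proved a mean-square estimate of this kind for the Euclidean norm. We follow their method of writing the summands as stochastic integrals and comparing square roots of covariance matrices. The embedding used here has a scalar mean covariance at every time. This allows a comparison in operator norm, and hence in every gauge. The completion of a martingale to a Gaussian vector in Step 3 is a known device; see [6].

**Proof.** We first record a consequence of (4) and (6). Let $x_1,\dots,x_k$ be i.i.d. vectors with $|x_i|^2\le9\kappa$ and $\mathbb Ex_ix_i^{\mathsf T}=yI$, and let $\Sigma=k^{-1}\sum_ix_ix_i^{\mathsf T}$. Then
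$$\mathbb P\big[\|\Sigma^{1/2}-\sqrt yI\|_{\rm op}\ge x\big]\le2\nu e^{-kx^2/(9\kappa)}.$$
Integrating this tail gives
$$\Big\|\,\|\Sigma^{1/2}-\sqrt yI\|_{\rm op}^2\Big\|_t\le C\kappa(t+\log\nu)/k\le C\eta^2. \tag{11}$$

*Step 1: embedding one summand.* Let $J=\lceil\log_2\eta^{-2}\rceil$ and $T=3J$. Place independent copies of $Y$ at the $2^J$ leaves of a complete binary tree. Label each vertex by the average of the leaves below it, and call the label of the root $y_0$.

Take an independent real Brownian motion $\beta$. Set $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $\beta$ differs from $\beta_{\tau_{j-1}}$ by $1$. Walk down from the root, choosing the right child at step $j$ if $\beta_{\tau_j}-\beta_{\tau_{j-1}}=1$, and the left child otherwise.

Let $\Delta_j$ be half the difference, right minus left, of the two labels available at step $j$. Set $\Delta(v)=\Delta_j$ for $\tau_{j-1}<v\le\tau_j$, and $\Delta(v)=0$ for $v>\tau_J$. This process is predictable when all labels are revealed at time $0$, and $|\Delta(v)|^2\le\kappa$. The label of the leaf reached has the law of $Y$, so we may take
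$$Y=y_0+\int_0^\infty\Delta(v)\,d\beta_v.$$

Conditional on the whole path of $\beta$, the vector $\Delta_j$ has second moment matrix $2^{j-J-1}I$. Hence $\mathbb E\Delta(v)\Delta(v)^{\mathsf T}=\mu(v)I$, where
$$\mu(v)=\sum_{j=1}^J2^{j-J-1}\,\mathbb P[\tau_{j-1}<v\le\tau_j].$$
Since $\mathbb E\tau_1=1$, we have $\int_0^\infty\mu=1-2^{-J}$. Since $\mathbb Ee^{\tau_1}=1/\cos\sqrt2<e^2$, we have $\mu(v)\le\mathbb P[\tau_J\ge v]\le e^{2J-v}$. Therefore
$$\gamma:=1-\int_0^T\mu(v)\,dv\le2^{-J}+e^{-J}\le2\eta^2.$$

Consider the remainder
$$Y'=Y-\int_0^T\Delta\,d\beta=y_0+\int_T^\infty\Delta\,d\beta.$$
It is centered, and by the Itô isometry its covariance is $\gamma I$. The point $y_0+\int_0^T\Delta\,d\beta$ lies in the convex hull of the leaf labels, so $|Y'|\le3\sqrt\kappa$.

*Step 2: the coupling.* Make $k$ independent copies of this construction. Let $\boldsymbol\beta$ be the resulting $k$-dimensional Brownian motion, and let $M_v$ be the $\nu\times k$ matrix with columns $\Delta^{(i)}(v)/\sqrt k$.

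Since $k\ge\kappa\ge\mathbb E|Y|^2=\nu$, there is a polar decomposition
$$M_v=(M_vM_v^{\mathsf T})^{1/2}P_v,\qquad P_vP_v^{\mathsf T}=I.$$
The matrix $M_v$ takes finitely many values, so $P_v$ can be chosen predictable. By Lévy's characterization, $W_v=\int_0^vP\,d\boldsymbol\beta$ is a Brownian motion in $\mathbb R^\nu$. Take a standard Gaussian vector $G'$ independent of everything so far. Then
$$G=\int_0^T\sqrt{\mu(v)}\,dW_v+\sqrt\gamma\,G'$$
is standard Gaussian. With $H_v=(M_vM_v^{\mathsf T})^{1/2}-\sqrt{\mu(v)}\,I$, we have
$$X-G=\int_0^TH_v\,dW_v+\frac1{\sqrt k}\sum_iY_i'-\sqrt\gamma\,G'. \tag{12}$$

*Step 3: the stochastic integral.* Apply (11) at each time $v$. By the inequalities of Minkowski and Markov, there is a number $\Lambda=CT\eta^2$ such that
$$\mathbb P\Big[\int_0^T\|H_v\|_{\rm op}^2\,dv\ge\Lambda\Big]\le e^{-t}.$$
Let $\tau$ be the first time at which $\int_0^\cdot\|H_v\|_{\rm op}^2\,dv$ reaches $\Lambda$, or $T$ if that is earlier. Put
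$$E=\int_0^\tau H_v\,dW_v,\qquad\Omega=\int_0^\tau H_v^2\,dv\preceq\Lambda I.$$
The bounded exponential martingale gives $\mathbb E\exp(\mathrm i\langle x,E\rangle+x^{\mathsf T}\Omega x/2)=1$ for every $x\in\mathbb R^\nu$. Hence, if $G''$ is another independent standard Gaussian vector, then $E+(\Lambda I-\Omega)^{1/2}G''$ has the law of $\sqrt\Lambda\,G$. As $N^t$ is convex, Jensen's inequality yields
$$\|N(E)\|_t\le\sqrt\Lambda\,\|N(G)\|_t.$$

*Step 4: the remainders.* Let $\zeta_i$ be independent random signs, and let $g_i$ be independent standard normal variables. Symmetrization and Jensen's inequality give
$$\Big\|N\Big(\sum_iY_i'\Big)\Big\|_t\le2\Big\|N\Big(\sum_i\zeta_iY_i'\Big)\Big\|_t\le\sqrt{2\pi}\,\Big\|N\Big(\sum_ig_iY_i'\Big)\Big\|_t.$$
Conditional on the $Y_i'$, the vector $k^{-1/2}\sum_ig_iY_i'$ is Gaussian with covariance $\Sigma=k^{-1}\sum_iY_i'Y_i'^{\mathsf T}\preceq\|\Sigma\|_{\rm op}I$. By Jensen's inequality again, and by (11),
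$$\Big\|N\Big(k^{-1/2}\sum_iY_i'\Big)\Big\|_t\le\sqrt{2\pi}\,\big\|\,\|\Sigma\|_{\rm op}^{1/2}\big\|_t\,\|N(G)\|_t\le C\eta\|N(G)\|_t.$$
Also $\|N(-\sqrt\gamma G')\|_t\le\sqrt2\,\eta\|N(G)\|_t$.

Outside an event of probability $e^{-t}$, the first term of (12) equals $E$. After this replacement, the gauge of the right-hand side has $L^t$ norm at most $C\eta\sqrt T\|N(G)\|_t$. Markov's inequality and $T\le C\log(1/\eta)$ finish the proof. ∎

The next lemma turns the coupling into a comparison of quantiles. It leaves a little spare probability for use in Theorem 3.

**Lemma 2** *There is an absolute constant $C_1\ge2$ with the following property. Let $F$ be a uniformly bounded family, let $s'\ge s$, and set*
$$\Psi=\Psi(z,s'),\qquad\rho=2+z/s',\qquad\delta=\epsilon/\rho.$$
*If $\sqrt k\ge\max\{z/2,C_1\Psi\}$, then*
$$\mathbb P[Z_k(F)\le z+C_1\Psi]\ge1-\epsilon+\frac\delta2,\qquad\mathbb P[Z_k(F)\ge z-C_1\Psi]\ge\epsilon+\frac\delta2.$$

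**Proof.** If $r=1$, then $Z_k(F)=Z=0$ and the claim is clear. Otherwise choose an $L^2(p)$-orthonormal basis of the mean-zero functions in $V$. Let $Y\in\mathbb R^{r-1}$ list their values at one trial. Then $Y$ is centered, has covariance $I$, and satisfies $|Y|^2\le\kappa$.

Let $\tilde f$ be the coefficient vector of $f-\mathbb E_pf$, and set $N(x)=\max\{0,\sup_f\langle x,\tilde f\rangle\}$. In the notation of Theorem 1, $Z_k(F)=N(X)$ and $Z=N(G)$.

Put $t=\log(8/\delta)$. Then
$$\log(1/\epsilon)\le t\le C\log\rho\,\log(1/\epsilon), \tag{13}$$
so $\kappa(t+\log r)\le Cs'^2\log\rho$. The assumption on $k$ gives $s'\rho=2s'+z\le4\sqrt k$. Thus $\kappa(t+\log r)/k\le C\rho^{-2}\log\rho$. This ratio is also at most $1/4$ if $C_1$ is large, because $s'^2\log\rho\le C\Psi^2$. So Theorem 1 applies with
$$\eta=\min\{1/2,\ C\rho^{-1}\sqrt{\log\rho}\}\ge1/\rho.$$

Apply it to the gauges $N(x)$ and $N(-x)$. By (9) and (13), $\|Z\|_t\le Cz\sqrt{\log\rho}$. Hence, outside an event of probability $4e^{-t}=\delta/2$,
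$$|Z_k(F)-Z|\le Cz\rho^{-1}\log^{3/2}\rho\le C\Psi.$$
By (10), $|z_{\epsilon\pm\delta}-z|\le Cz/\rho\le C\Psi$. Finally, $\mathbb P[Z\le z_{\epsilon-\delta}]\ge1-\epsilon+\delta$ and $\mathbb P[Z\ge z_{\epsilon+\delta}]\ge\epsilon+\delta$. None of the constants $C$ depends on $C_1$, so both claims hold for large $C_1$. ∎

## 4 The number of trials needed by parametric MLE

We can now prove the main result.

**Theorem 2** *Consider any parametric random function satisfying (1), and let $0<\epsilon\le1/4$. Compute $z$ and $s$ from the family $F_\emptyset$. Then*
$$\sqrt K\le z+Cs\log^{3/2}(2+z/s). \tag{14}$$
*If $\Theta(a)=\{\theta\}$, then also*
$$\sqrt K\ge z-Cs\log^{3/2}(2+z/s). \tag{15}$$

**Proof.** Use Lemma 2 with $s'=s$, and note that $C_1\Psi\ge1$. Whenever $\sqrt k>z+C_1\Psi$, we have $Z_k<\sqrt k$ with probability at least $1-\epsilon$. By Lemma 1(i), $K\le(z+C_1\Psi)^2+1$. This proves (14).

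For (15) we may assume $z\ge4C_1\Psi$, since otherwise the claim is trivial with $C=4C_1$. Let $k$ be the largest integer with $\sqrt k<z-C_1\Psi$. Then
$$\sqrt k\ge z-2C_1\Psi\ge z/2\ge C_1\Psi.$$
By Lemma 2, $Z_k>\sqrt k$ with probability greater than $\epsilon$. On this event Lemma 1(ii) gives a wrong distribution that is strictly more likely than $p$. Since $\Theta(a)=\{\theta\}$, MLE then fails. Thus $K\ge k+1\ge(z-C_1\Psi)^2$. ∎

**Remarks.** In Remarks 1–4 we assume $\Theta(a)=\{\theta\}$.

1. We have $K/z^2\to1$ whenever $z/s\to\infty$, however $U$, $p$, $Q$ and $\epsilon$ vary. For this it suffices that one wrong distribution satisfies $e^{-2}p\le q\le e^2p$ on $U$ and $d_H^2(p,q)\,\kappa\log(2r)\to0$. Indeed, $D_q$ and $\operatorname{Var}_p\ell_q$ are then both of order $d_H^2(p,q)$. So $\sigma\ge c/d_H(p,q)$, and (8) applies.

2. Let $w=\mathbb EZ$. By (8), (9) and Gaussian concentration, $z$ is within absolute constant factors of $w+\sigma\sqrt{\log(1/\epsilon)}$. Moreover, the error term in Theorem 2 is at most $z/2+Cs$. Hence, with no condition on $z/s$, and with absolute implied constants,
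$$K+s^2\ \asymp\ w^2+\sigma^2\log(1/\epsilon)+s^2.$$

3. The error can have order $s$ even when $z/s$ is large. Let $p$ be a coin with heads probability $1/4$, and let $Q$ consist of one coin with a slightly smaller heads probability. MLE errs when the frequency of heads is below $(1-x)/4$, for some small $x>0$. Let $\epsilon\to0$. Then $s^2\sim4\log(1/\epsilon)$ and $z^2\sim6x^{-2}\log(1/\epsilon)$. By Cramér's theorem,
$$\frac{\log(1/\epsilon)}K\to\frac{x^2}6\Big(1+\frac{2x}9+O(x^2)\Big).$$
So $z/s\to\sqrt{3/2}\,/x$, while $(z-\sqrt K)/s\to\sqrt{3/2}\,/9+O(x)$. We do not know whether the factor $\log^{3/2}(2+z/s)$ can be removed.

4. The term $\kappa\log r$ in $s^2$ is also needed. Let $p$ be uniform on $n$ outcomes, and let $Q$ consist of the uniform distributions on $n-1$ of them. MLE succeeds exactly when every outcome has occurred. For fixed $\epsilon$ and $n\to\infty$, we get $K\sim n\log n\sim s^2$, whereas $z^2\sim2n\log n$.

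5. The lower bound must take some account of $\Theta(a)$. Suppose that the wrong coin in Remark 3 has an irrational heads probability, and that $\Theta(a)$ indexes all coins with rational heads probability. Then MLE never errs.

A few very rare outcomes can make $\kappa$ large. The next theorem lets us remove a set $R$ of outcomes from the Gaussian process, at a cost that depends only on $|R|$, $h$ and $\epsilon$. It also gives a lower bound for arbitrary $\Theta(a)$, in terms of the logarithm of the Shtarkov sum [12],
$$\lambda_k=\log\sum_{\mathbf u\in U^k}\ \sup_{\theta'\in\Theta(a)}\prod_{i=1}^k\mathbb P[\xi_{(a,\theta')}=u_i].$$
This is nondecreasing in $k$, and it is at most $\log|\Theta(a)|$.

**Theorem 3** *Assume (1), let $0<\epsilon\le1/4$, and let $R\subseteq S\subseteq U^+$. Compute $z$ and $s$ from the family $F'=\{f\,\mathbf 1_{U^+\setminus R}:f\in F_S\}$. Then*
$$\sqrt K\le z+C\Psi(z,s_1),\qquad s_1=s+h^{-1}\sqrt{|R|+\log(1/\epsilon)}. \tag{16}$$
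*If $q\ge e^{-2}p$ on $S$ for all $q\in Q$ (in particular, if $S=\emptyset$), then also*
$$\sqrt K\ge z-C\Psi(z,s_2),\qquad s_2=s+h^{-1}\sqrt{|R|+\lambda_{\lceil z^2\rceil}+\log(1/\epsilon)}. \tag{17}$$

**Proof.** We use Lemma 2 for $F'$, with $s'=s_1$ for (16) and $s'=s_2$ for (17). Let $t=\log(8/\delta)$, and suppose $\sqrt k\ge\Psi$. By (13), $|R|+t\le Ch^2\Psi^2$.

We first bound the contribution of $R$. Put
$$B=k\sum_{u\in R}D\big(\hat p(u)\|p(u)\big).$$
This is at most $k$ times the Kullback–Leibler distance of $\hat p$ from $p$ after the outcomes outside $R$ are merged into one. By (7), outside an event of probability $\delta/8$,
$$B\le2(|R|+t)\le Ch^2\Psi^2.$$

For $x\ge-2$ and $0<\alpha\le1$ we have $\psi(\pm\alpha x)\le\alpha^2\psi(|x|)\le C\alpha^2\psi(x)$. If $\ell_q$ is finite, (5) and Lemma 1 therefore give
$$k\Big|\sum_{u\in R}\big(\hat p(u)-p(u)\big)\ell_q(u)\Big|\le\inf_{0<\alpha\le1}\Big(\frac B\alpha+C\alpha kD_q\Big)\le C\big(B+\sqrt{BkD_q}\big).$$
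If $\ell_q$ is not finite, then $f_q$ vanishes on $R$. Divide the last display by $\sqrt kD_q$ and use $D_q\ge h^2$. Outside the same event we obtain
$$|Z_k(F_S)-Z_k(F')|\le C\Big(\frac B{h^2\sqrt k}+\frac{\sqrt B}h\Big)\le C\Psi. \tag{18}$$

By Lemma 2 and (18), there is a constant $C_2\ge C_1$ such that, whenever $\sqrt k\ge\max\{z/2,C_1\Psi\}$,
$$\mathbb P[Z_k(F_S)\le z+C_2\Psi]\ge1-\epsilon,\qquad\mathbb P[Z_k(F_S)\ge z-C_2\Psi]\ge\epsilon+3\delta/8.$$
The first inequality gives (16), as in Theorem 2.

For (17), fix a large constant $C_3>C_2$. We may assume $z\ge4C_3\Psi$. Let $k$ be the largest integer with $\sqrt k<z-C_3\Psi$, so that $\sqrt k\ge z/2\ge C_1\Psi$. By Lemma 1(ii), with probability at least $\epsilon+3\delta/8$,
$$\sup_{q\in Q}\log L_q\ge(C_3-C_2)h^2\Psi^2.$$

On the other hand, the supremum over $\Theta(a)$ of the likelihood ratio against $p$ has expectation at most $e^{\lambda_k}$. Outside an event of probability $\delta/8$, its logarithm is at most $\lambda_k+t\le Ch^2\Psi^2$; here we used $k\le z^2$. For large $C_3$, MLE therefore fails with probability at least $\epsilon+\delta/4$. Hence $K\ge k+1$, which proves (17). ∎

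**Remark.** For $R=S=U^+$ we have $z=0$ and $r=\kappa=1$, and (16) reduces to (3). So the best choice of $R$ and $S$ is never worse than (3), apart from an absolute constant.

## 5 Applications

### 5.1 A bound in terms of Hellinger distances

Let $g$ be a standard Gaussian vector in $\mathbb R^U$, and set
$$w_H=\mathbb E\max\Big\{0,\ \sup_{q\in Q}\frac{\langle g,\sqrt q-\sqrt p\rangle}{d_H^2(p,q)}\Big\}.$$
Unlike bracketing entropy, this number is determined by the pairwise Hellinger distances in $Q\cup\{p\}$. Let $p_{(j)}$ be the $j$th smallest positive probability of $p$.

**Corollary** *Assume (1), and let $0<\epsilon\le1/4$. For every $1\le j\le|U^+|$,*
$$K\le C\Big(w_H^2+\frac{j+\log(1/\epsilon)}{h^2}+\frac{\log(|U^+|/\epsilon)}{p_{(j)}}\Big).$$

**Proof.** Apply (16) with $S=U^+$, and let $R$ consist of the $j$ least likely outcomes. This gives $K\le C(z^2+s_1^2)$. Every function in $V$ is constant on $R$, so $\kappa\le1/p_{(j)}$. Since $z\le\mathbb EZ+\sigma\sqrt{2\log(1/\epsilon)}$, it remains to bound $\sigma$ and $\mathbb EZ$.

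Define $\phi:\mathbb R^U\to\mathbb R^U$ by
$$\phi(x)_u=2\sqrt{p(u)}\,\log\max\{1+x_u/\sqrt{p(u)},\ e^{-1}\}\qquad(u\in U^+\setminus R),$$
and by $\phi(x)_u=0$ for all other $u$. This map is $2e$-Lipschitz and fixes $0$. For $x=\sqrt q-\sqrt p$ we have $\phi(x)=\sqrt p\,\ell_q\mathbf 1_{U^+\setminus R}$ and $D_q\ge|x|^2$. Thus $\sigma\le2e/h$.

Variances are at most second moments, so the Sudakov–Fernique inequality [10] gives
$$\mathbb EZ\le\mathbb E\max\Big\{0,\ \sup_x\frac{\langle g,\phi(x)\rangle}{|x|^2}\Big\},$$
where $x$ ranges over the vectors $\sqrt q-\sqrt p$. For $|x|\ge|y|>0$,
$$\Big|\frac{\phi(x)}{|x|^2}-\frac{\phi(y)}{|y|^2}\Big|\le2e\Big(\frac{|x-y|}{|x|^2}+\frac1{|y|}-\frac{|y|}{|x|^2}\Big)\le6e\frac{|x-y|}{|x||y|}=6e\Big|\frac x{|x|^2}-\frac y{|y|^2}\Big|.$$
Also $|\phi(x)|/|x|^2\le2e/|x|$. A second application of the Sudakov–Fernique inequality yields $\mathbb EZ\le6e\,w_H$. ∎

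### 5.2 Tossing interacting coins

We end with an example in which $s^2$ is exponentially smaller than $1/m$. A trial consists of tossing $n$ coins, so $U=\{-1,1\}^n$. Let $\Theta(a)=\{\theta\}$, and let the true coins be fair and independent.

Let $Q$ be any set of Ising distributions satisfying (1); that is, each $\log q$ is a polynomial of degree at most $2$ in the coordinates. The multilinear monomials are orthonormal and have absolute value $1$, so
$$r,\ \kappa\le1+n+\binom n2.$$
By Theorem 2, $K\sim z^2$ as soon as $z^2/(n^2\log(n/\epsilon))\to\infty$. The bounds (2) and (3) are at least exponential in $n$.

For a concrete case, index the wrong elements by $x\in\{-1,1\}^n$, and give each a nuisance parameter $\theta'\ge\gamma$, where $\gamma>0$. Set
$$q_{x,\theta'}(u)=\exp\Big(\theta'\sum_{i<j}x_ix_ju_iu_j-D(\theta')\Big),\qquad D(\theta')=\log\mathbb E_p\exp\Big(\theta'\sum_{i<j}u_iu_j\Big),$$
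where $u_i$ now denotes the $i$th coordinate of $u$. The mean of $\sum_{i<j}x_ix_ju_iu_j$ is $0$ under $p$, and is at least $D'(\gamma)>0$ under $q_{x,\theta'}$. So (1) holds.

We have $d_{KL}(p,q_{x,\theta'})=D(\theta')$, and $\theta'/D(\theta')$ is nonincreasing by convexity. Therefore
$$Z=\frac\gamma{D(\gamma)}\max_x\sum_{i<j}g_{ij}x_ix_j,$$
with independent standard normal variables $g_{ij}$. The maximum, divided by $n^{3/2}$, converges in probability to the ground state constant $P_*\approx0.763$ of the Sherrington–Kirkpatrick model [8, 9, 15].

Under $p$, the variable $n^{-1}\sum_{i<j}u_iu_j$ is centered, has variance tending to $1/2$, and has exponential tails uniformly in $n$. Hence $D(\gamma)\sim\gamma^2n^2/4$ when $\gamma n\to0$.

Now fix $\epsilon\le1/4$, and let $n\to\infty$ with $\gamma=o\big(n^{-3/2}(\log n)^{-1/2}\big)$. Then $z\sim4P_*/(\gamma\sqrt n)$ and $z/s\to\infty$, so Theorem 2 gives
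$$K\sim\frac{16P_*^2}{\gamma^2n}.$$

This example relies on the logarithms of the wrong distributions spanning a small space. With hidden variables, as in phylogeny reconstruction, $\kappa$ can be exponentially large. We do not claim polynomial sequence length bounds of the kind proved in [11].

## References

[1] R. Agrawal, Finite-sample concentration of the multinomial in relative entropy, *IEEE Trans. Inform. Theory* **66** (2020), 6297–6302.

[2] A. Balanov, T. Bendory and D. Edidin, Sample complexity of weak-signal latent-variable models, arXiv:2610.24770, 2026.

[3] H. Chernoff, On the distribution of the likelihood ratio, *Ann. Math. Statist.* **25** (1954), 573–578.

[4] V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, *Ann. Statist.* **42** (2014), 1564–1597.

[5] C. Choirat and R. Seri, Estimation in discrete parameter models, *Statist. Sci.* **27** (2012), 278–293.

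[6] R. Eldan and J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, Springer, 2014.

[7] R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, *Ann. Probab.* **48** (2020), 2494–2524.

[8] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, *Comm. Math. Phys.* **233** (2003), 1–12.

[9] F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, *Comm. Math. Phys.* **230** (2002), 71–79.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[11] S. Roch and A. Sly, Phase transition in the sample complexity of likelihood-based phylogeny inference, *Probab. Theory Related Fields* **169** (2017), 3–62.

[12] Yu. M. Shtarkov, Universal sequential coding of single messages, *Problems Inform. Transmission* **23** (1987), 175–186.

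[13] M. A. Steel and L. A. Székely, Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications, *SIAM J. Discrete Math.* **15** (2002), 562–575.

[14] M. A. Steel and L. A. Székely, Inverting random functions III: discrete MLE revisited, *Ann. Comb.* **13** (2009); arXiv:math/0608273.

[15] M. Talagrand, The Parisi formula, *Ann. of Math.* **163** (2006), 221–263.

[16] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.

[17] W. H. Wong and X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, *Ann. Statist.* **23** (1995), 339–362.
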